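\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}

\title{Sharp short-time order barriers for time-gated affine coupling flows for Fokker-Planck equations with constant diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zeng, Wan, Wang, Nobile and Zhou approximate the transition density of a stochastic differential equation (SDE) by a linearized Gaussian law followed by affine coupling layers gated by the time $t$. For constant diffusion, they bound the total variation error of the Gaussian alone by $O(t^{3/2})$. We determine how far the layers can improve this order as $t\to0$, for smooth drift $f$, constant nondegenerate diffusion and dimension $d\ge2$. If the diffusion matrix is diagonal and some $\partial_i^2f_i$ is nonzero at the initial state, they cannot improve it, whatever the depth, the width and the Gaussian base. For the Bene\v{s} SDE started away from the origin, the relative entropy remains asymptotically at least $8/11$ of that of the linearized law, and this constant is attained. With a gate $t^\gamma$, the barrier has the sharp threshold $\gamma=1/2$ for smooth layers and $\gamma=3/4$ for Lipschitz layers. For smooth layers and $1/2<\gamma\le1$, an algebraic criterion gives the optimal order for every drift and diffusion matrix. With the gate $\sqrt t$, every error bound $O(t^{N/2})$ is attainable. For smooth layers, a half-half split, a generic drift and fixed $d$, the necessary and sufficient depth is $\Theta(N^{\lfloor d/2\rfloor})$, with no restriction on width.
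\end{abstract}

\section{Introduction}

The solution operator of a Fokker-Planck equation (FPE) is an integral operator whose kernel is the transition probability density function (PDF) of the underlying SDE. One approximation of this kernel therefore serves all initial distributions. The kernel becomes singular as $t\to0$, and a model has to account for this limit.

Several recent methods do so in the same way. They start from a Gaussian law that concentrates at the initial state and apply affine coupling layers \cite{dinh} that equal the identity at $t=0$. Zeng et al.\ \cite{zeng} use the law of the linearized SDE and multiply the network outputs by $t$. Neural stochastic flows \cite{nsf} use the same factor, following \cite{bilos}. Saporiti and Nobile \cite{saporiti} evolve the parameters from an identity initialization, and Hassan et al.\ \cite{hassan} use gates that behave like powers of $t$. For constant diffusion and a drift with bounded first and second derivatives, \cite[Proposition 2]{zeng} shows that the linearized law has error $O(t^{3/2})$ in total variation and $O(t^3)$ in relative entropy. This estimate concerns the base distribution, as do the bounds for one Euler step in \cite{bras}. It leaves open what the layers can add.

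The approximation theory of coupling flows does not settle this question. The universality results \cite{teshima,koehler,draxler} concern a fixed target and allow layers far from the identity. The closest lower bounds that we know are those of Koehler, Mehta and Risteski \cite{koehler}. They show that four differentiable layers cannot represent all orientation-preserving linear maps, and that some entrywise nonlinear maps have no exact representation at any depth. They also obtain a depth bound by counting the parameters of layers of limited size. The first two results concern maps, whereas many maps produce the same density. The third depends on the width.

In this work, we find the optimal short-time order of these models and the depth needed to reach a given order. Throughout, the drift $f$ is smooth and the diffusion is constant and nondegenerate. There are four results.

First, we prove an order barrier for diagonal diffusion. If some $\partial_i^2f_i$ is nonzero at the initial state, every flow with gate $t$ has error at least $ct^{3/2}$ for small $t$. The rate of \cite{zeng} for the base is thus optimal for the whole trained model. We also obtain a sharp constant in relative entropy.

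Second, we locate the gate at which this barrier disappears. For layers within $O(t^\gamma)$ of the identity in $C^{1,\alpha}$, the threshold is $\gamma=(3-\alpha)/4$. The case $\alpha=0$ means Lipschitz layers and covers ReLU networks.

Third, for smooth layers with $1/2<\gamma\le1$, we compute the optimal order from the Taylor coefficients of $f$. The two constant-diffusion test equations of \cite{zeng} lie at opposite extremes. The Bene\v{s} SDE has order exactly $3/2$ away from the origin, and the nonlinear oscillator admits every order.

Fourth, we show that the gate $\sqrt t$ allows every order for every drift. With a half-half split, $O(N^{\lfloor d/2\rfloor})$ smooth layers give error $O(t^{N/2})$. For generic drifts this growth is necessary, even for smooth layers with no gate.

Some of the tools are classical. The expansion of the transition PDF goes back to \cite{mp}; see \cite{ait} for diffusions. Its normalization by a polynomial map is a Cornish-Fisher construction \cite{cf}. Coupling layers are real analogues of the overshears of Anders\'en and Lempert \cite{al}. The idea of generating polynomial vector fields from them, and of matching jets by their compositions \cite{forstneric}, comes from that theory. Here this has to be done with one fixed coordinate split, layers of prescribed size and an optimal growth in their number.

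Section~\ref{sec:setup} defines the models. Section~\ref{sec:barrier} states the order barriers and Section~\ref{sec:depth} the depth bounds. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} discusses the scope of the results. The proofs are in the appendices.

\section{Problem setup and model classes}\label{sec:setup}

Let $d\ge2$ and consider the nonexplosive SDE
\begin{equation}\label{sde}
\dd X_t=f(X_t)\,\dd t+g\,\dd W_t,\qquad X_0=x_0\in\R^d,
\end{equation}
where $f\in C^\infty(\R^d;\R^d)$ and $A=gg^\top$ is constant and positive definite. Let $\nu_t$ be the law of $X_t$ and $p_t$ its PDF. Let $\sigma_t$ be the Gaussian law obtained when $f$ is replaced by $f(x_0)+\nabla f(x_0)(x-x_0)$.

A \emph{mask} is a pair $(I,J)$ of disjoint subsets of $\{1,\dots,d\}$. A \emph{coupling layer} with this mask is the homeomorphism
\begin{equation}\label{layer}
x_i\mapsto x_i\,e^{s_i(x_J)}+q_i(x_J)\quad(i\in I),\qquad x_i\mapsto x_i\quad(i\notin I),
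\end{equation}
where the \emph{conditioners} $s_i,q_i$ are locally Lipschitz. Its inverse is a coupling layer with the same mask. We allow arbitrary conditioners, so the lower bounds hold at every width.

We fix an integer $1\le m\le d/2$ and a set $\mathcal M$ of masks, called the \emph{architecture}. We assume that $\mathcal M$ contains the two \emph{alternating masks} $(I_0,I_0^c)$ and $(I_0^c,I_0)$, where $I_0=\{1,\dots,m\}$, and that $|J|\le d-m$ for all $(I,J)\in\mathcal M$. Up to relabeling of coordinates, the conditional KRnet of \cite{zeng} has this form with $m=\lfloor d/2\rfloor$.

A \emph{model of depth $L$} is a family of measures, defined for small $t>0$ by
\[
\hat\nu_t=(T_t^{-1})_\#\mathcal N(\mu_t,\Sigma_t),\qquad T_t=T_{[L]}\circ\dots\circ T_{[1]}.
\]
The $T_{[l]}$ are $t$-dependent coupling layers with fixed masks in $\mathcal M$. The base is any nondegenerate Gaussian, and no continuity in $t$ is required. We write $\hat p_t$ for the PDF of $\hat\nu_t$ and
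\[
\mathcal E(t)=\|\hat\nu_t-\nu_t\|_{\TV}.
\]

Let $B$ be the closed unit ball around $x_0$. For $0\le\alpha\le1$, set
\[
\|W\|_{1+\alpha}=\sup_B|W|+\operatorname{Lip}_B(W)+[\nabla W]_{C^{0,\alpha}(B)},
\]
where the H\"older seminorm is omitted if $\alpha=0$. For a \emph{gate exponent} $\gamma\ge0$, we use the following classes of models of finite depth.
\begin{itemize}
\item $\F^\gamma_\alpha$: every layer satisfies $\|T_{[l]}-\Id\|_{1+\alpha}=O(t^\gamma)$.
\item $\F^\gamma_\infty$: the conditioners are smooth in $x$, and they and each of their $x$-derivatives are $O(t^\gamma)$ uniformly on compact sets.
\end{itemize}
We have $\F^\gamma_\infty\subset\F^\gamma_\alpha$, and the classes grow as $\gamma$ decreases. The class $\F^0_\infty$ imposes no gate.

In \cite{zeng}, $e^{s}=1+\beta\tanh(t\,\tilde s)$ and $q=e^{\zeta}\tanh(t\,\tilde q)$, where $\tilde s,\tilde q$ are smooth networks. Hence every choice of weights gives a model in $\F^1_\infty$. The models of \cite{nsf} belong to $\F^1_\infty$ for smooth activations and to $\F^1_0$ for ReLU. Those of \cite{saporiti} belong to $\F^1_\infty$ when the parameter path is Lipschitz at $t=0$.

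\subsection{Notation}
We write $\|\nu-\mu\|_{\TV}=\sup_E|\nu(E)-\mu(E)|$ and $H(\nu\mid\mu)=\int\log(\dd\nu/\dd\mu)\,\dd\nu$. Translations preserve the form \eqref{layer}, so we take $x_0=0$ unless the initial state is displayed. We denote by $[F]_k$ the homogeneous part of degree $k$ in the Taylor series of $F$ at $x=0$, and by $\partial_{x_i}$ the $i$th coordinate vector field. Finally,
\begin{equation}\label{Phin}
\Phi_n(x)=\frac1n\,x^\top A^{-1}[f]_{n-1}(x),\qquad n\ge1.
\end{equation}
If $f=A\nabla U$, then $\Phi_n=[U]_n$.

\section{The order barrier}\label{sec:barrier}

\subsection{Can the flow improve on its base distribution?}

For diagonal $A$, the leading non-Gaussian feature of the $i$th coordinate of $X_t$ is a skewness $\kappa_it^{3/2}$, where
\[
\kappa_i=\sqrt{A_{ii}}\;\partial_i^2f_i(x_0),\qquad\kappa=(\kappa_1,\dots,\kappa_d).
\]
The $i$th component of a coupling layer is affine in $x_i$, and so a layer creates no such skewness to first order in its size. Only interactions of second order can create it. The following estimate makes this precise, uniformly in the depth.

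\begin{proposition}\label{prop:barrier}
Let $A$ be diagonal and $0\le\alpha\le1$. There are $c,C,t_0>0$, depending only on $f,A,x_0$, with the following property. Let $T$ be a composition of any number of coupling layers $T_{[l]}$ with any masks, let $\varepsilon=\sum_l\|T_{[l]}-\Id\|_{1+\alpha}$, and let $\hat\nu=(T^{-1})_\#\mathcal N(\mu,\Sigma)$ for any $\mu,\Sigma$. Then, for $0<t\le t_0$,
\begin{equation}\label{barrier}
\|\hat\nu-\nu_t\|_{\TV}\ge c|\kappa|\,t^{3/2}-C\big(\varepsilon^2t^{\alpha/2}+t^2\big).
\end{equation}
If such a measure $\hat\nu_t$ is chosen for each $t$ with $\varepsilon=o(t^{(3-\alpha)/4})$, then
\begin{equation}\label{KLbarrier}
\liminf_{t\to0}\;t^{-3}\min\{H(\hat\nu_t\mid\nu_t),\,H(\nu_t\mid\hat\nu_t)\}\ge\frac{|\kappa|^2}{12}.
\end{equation}
Proof. See Appendix~\ref{app:barrier}.
\end{proposition}

If $\kappa\ne0$ and $\gamma>(3-\alpha)/4$, every model in $\F^\gamma_\alpha$ therefore has error at least a constant times $t^{3/2}$ for small $t$. The estimate also gives the time scale. If $\varepsilon\le\Lambda t$ with $\alpha=1$ and $\Lambda\ge1$, the barrier holds for $t\le c'\Lambda^{-2}$, where $c'>0$ is independent of the network. The constant $1/12$ is attained in Section~\ref{sec:benes}. The threshold is sharp as well.

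\begin{proposition}\label{prop:threshold}
Let $0\le\alpha\le1$ and $0\le\gamma<(3-\alpha)/4$. For every $f$ and $A$ as in \eqref{sde}, some model in $\F^\gamma_\alpha$ with base $\sigma_t$ satisfies $\mathcal E(t)=O(t^2)$.

Proof. See Appendix~\ref{app:threshold}.
\end{proposition}

\subsection{The exact order of smooth flows}

We now allow any positive definite $A$ and identify all obstructions. Let $V$ be the span of the vector fields
\[
x_J^{a}\,\partial_{x_i},\qquad x_i\,x_J^{a}\,\partial_{x_i},\qquad(I,J)\in\mathcal M,\quad i\in I,\quad a\in\mathbb N_0^{J}.
\]
Define
\[
\mathcal U_n=\{x^\top A^{-1}v(x):v\in V\text{ homogeneous of degree }n-1\},\qquad
n_*=\inf\{n\ge3:\Phi_n\notin\mathcal U_n\},
\]
with $\inf\emptyset=\infty$. Each condition $\Phi_n\in\mathcal U_n$ is a finite linear system in the derivatives of $f$ at $x_0$.

\begin{proposition}\label{prop:exact}
For $1/2<\gamma\le1$, the optimal order in $\F^\gamma_\infty$ is $n_*/2$, in the following sense.
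\begin{enumerate}
\item[(i)] If $n_*<\infty$, every model in $\F^\gamma_\infty$ satisfies $\liminf_{t\to0}t^{-n_*/2}\mathcal E(t)>0$.
\item[(ii)] For every integer $3\le N\le n_*$, some model in $\F^1_\infty$ with base $\sigma_t$ satisfies $\mathcal E(t)=O(t^{N/2})$.
\end{enumerate}
Proof. See Appendix~\ref{app:exact}.
\end{proposition}

\section{The square-root gate and the required depth}\label{sec:depth}

\subsection{Every order is attainable}

The commutator of two layers of size $\sqrt t$ has size $t$, which is the size of the correction that the base needs. Commutators turn out to supply every direction missing from $V$.

\begin{proposition}\label{prop:upper}
For every $f$ and $A$ as in \eqref{sde} and every integer $N\ge3$, there is a model in $\F^{1/2}_\infty$ with base $\sigma_t$, using only the two alternating masks, such that
\[
\mathcal E(t)=O(t^{N/2}),\qquad L\le8(d-m)\binom{N+m-1}{m}.
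\]
Its layers are smooth in $(\sqrt t,x_0,x)$, and the error bound is uniform for $x_0$ in compact sets.

Proof. See Appendix~\ref{app:upper}.
\end{proposition}

Integration against the initial density, as in \cite[Proposition 1]{zeng}, gives an $L^1$ error $O(t^{N/2})$ for the solution of the FPE. This holds uniformly over all initial densities supported in a fixed bounded set.

\subsection{How many layers are necessary?}

\begin{proposition}\label{prop:lower}
Let $n\ge3$ and $L$ satisfy
\begin{equation}\label{count}
2dL\binom{n+d-m}{d-m}+(d+1)(d+2)\le\binom{n+d}{d}.
\end{equation}
There is a nonzero polynomial $\Pi$ in the coefficients of $(\Phi_3,\dots,\Phi_n)$, depending only on $d,\mathcal M,n,L$, with the following property. If $\Pi(\Phi_3,\dots,\Phi_n)\ne0$, every model in $\F^0_\infty$ of depth at most $L$ satisfies $\liminf_{t\to0}t^{-n/2}\mathcal E(t)>0$.

Proof. See Appendix~\ref{app:lower}.
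\end{proposition}

Call $f$ \emph{generic} at $x_0$ if none of these countably many polynomials vanishes. The linear map from the Taylor coefficients of $f$ to $(\Phi_3,\dots,\Phi_n)$ is onto, as the drifts $A\nabla U$ show. Hence independent Taylor coefficients with absolutely continuous laws are almost surely generic. By Borel's lemma, any such coefficients belong to a smooth drift with compact support.

Take $n=N-1$ in Proposition~\ref{prop:lower} and compare with Proposition~\ref{prop:upper}. For generic $f$, fixed $d$ and every $0\le\gamma\le1/2$, we obtain
\[
\min\{L:\text{some model in }\F^\gamma_\infty\text{ of depth }L\text{ has }\mathcal E(t)=O(t^{N/2})\}=\Theta(N^m),\qquad N\to\infty.
\]
For the square-root gate, an explicit drift has the same growth.

\begin{proposition}\label{prop:explicit}
Let $\mathcal M$ consist of the two alternating masks. Suppose that $f=A\nabla U$ near $x_0=0$, where $U(x)=\exp(\sum_{i=1}^mx_ix_{m+i})$. If a model in $\F^{1/2}_\infty$ of depth $L$ satisfies $\liminf_{t\to0}t^{-k}\mathcal E(t)=0$ for an integer $k\ge2$, then
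\[
4d^2(2L+1)\ge\binom{k+m}{m}-m-1.
\]
Proof. See Appendix~\ref{app:explicit}.
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{Bene\v{s} SDE}\label{sec:benes}
The first test equation of \cite{zeng} has $f_i(x)=\tanh x_i$ and $A=I$. Thus $\kappa_i=\tanh''(x_{0,i})$, and $\kappa\ne0$ whenever $x_0\ne0$. Appendix~\ref{app:benes} shows that
\begin{equation}\label{benes}
H(\sigma_t\mid\nu_t)=\tfrac{11}{96}|\kappa|^2t^3+o(t^3),\qquad H(\sigma_t'\mid\nu_t)=\tfrac1{12}|\kappa|^2t^3+o(t^3),
\end{equation}
where $\sigma'_t$ is $\sigma_t$ translated by $\kappa t^2/4$. By \eqref{KLbarrier}, for $x_0\ne0$ every model in $\F^1_0$ satisfies
\[
\liminf_{t\to0}\frac{H(\hat\nu_t\mid\nu_t)}{H(\sigma_t\mid\nu_t)}\ge\frac8{11},
\]
and $\sigma'_t$ attains equality. To leading order, no network with gate $t$ does better than this shift of the mean. With the gate $\sqrt t$ and $d=2$, Proposition~\ref{prop:upper} gives total variation error $O(t^{N/2})$ with $8N$ layers.

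\subsection{Nonlinear oscillator}
The second test equation of \cite{zeng} has $d=2$ and $f(x)=(2x_2,\;2x_1-0.8x_2-0.2x_1^3)$. In two dimensions, $V$ consists of the polynomial fields with $\partial_1^2v_1=\partial_2^2v_2=0$. Every homogeneous Taylor term of $f$, at every $x_0$, has this property. Hence $n_*=\infty$, and the gate $t$ already allows every order at sufficient depth.

\subsection{Correlated noise}
Let $d=2$ and $A_{12}\ne0$, and write $A^{-1}x=(\ell_1,\ell_2)$. A homogeneous quadratic field with $x^\top A^{-1}v=0$ has the form $r(x)(\ell_2,-\ell_1)$ with $r$ linear. It lies in $V$ only if $r=0$. The homogeneous parts of $V$ of degrees two and three both have dimension four. Thus $\mathcal U_3$ contains all cubic forms, while $\mathcal U_4$ is a proper subspace of the five-dimensional space of quartic forms. The optimal order in $\F^1_\infty$ is therefore always at least $2$, and it equals $2$ unless $\Phi_4\in\mathcal U_4$. In particular, Proposition~\ref{prop:barrier} needs its assumption on $A$.

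\section{Conclusion}\label{sec:conclusion}
For smooth drift and constant nondegenerate diffusion, the short-time order of an affine coupling flow depends on how fast its layers leave the identity. Smooth layers with gate $t$ have optimal order $n_*/2$, which can equal the order of the linearized base. The gate $\sqrt t$ removes this limit, and error $O(t^{N/2})$ then costs $\Theta(N^m)$ layers for a generic drift.

These results concern representation at small times. They give no lower bound at a fixed time as the weights grow, and they do not address whether training finds the constructed flows. The constants in the error bounds depend on $N$. State-dependent diffusion is not covered.

\appendix

\section{Auxiliary lemmas}

In all proofs, $h=\sqrt t$ and $\rho=h+|x|$. Let $\varphi_t$ be the PDF of $\mathcal N(0,tA)$, and let $D_t=\{|x|\le h^{1-\eta}\}$ for a fixed $0<\eta\le1/2$. We take $\eta=1/2$ except in Appendix~\ref{app:threshold}. For every $k$, both $\int\rho^k\varphi_t$ and $\int_{D_t^c}\varphi_t$ are $O(h^k)$. The monomial $t^kx^a$ has \emph{weight} $2k+|a|$.

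\subsection{Expansion and normalization of the transition PDF}

The first lemma is the classical heat kernel expansion in the $L^1$ form that we need.

\begin{lemma}\label{lem:expansion}
There is a formal power series $\Phi(t,x)$ with $\Phi(0,x)=\sum_{n\ge1}\Phi_n(x)$ such that, for every $N\ge1$, the sum $\Phi^{<N}$ of its terms of weight less than $N$ satisfies
\[
\big\|p_t-\varphi_t\,e^{\Phi^{<N}}\mathbf 1_{D_t}\big\|_{L^1}=O(h^N).
\]
\end{lemma}

\begin{proof}
Let $\mathcal L^*p=-\nabla\cdot(fp)+\frac12\operatorname{tr}(A\nabla^2p)$. Differentiation gives $(\partial_t-\mathcal L^*)(\varphi_te^\Phi)=t^{-1}\varphi_te^\Phi\,\mathcal R[\Phi]$, where
\[
\mathcal R[\Phi]=(t\partial_t+x\cdot\nabla)\Phi-x^\top A^{-1}f+t\Big(\nabla\cdot f+f\cdot\nabla\Phi-\tfrac12\operatorname{tr}(A\nabla^2\Phi)-\tfrac12\nabla\Phi^\top A\nabla\Phi\Big).
\]
The operator $t\partial_t+x\cdot\nabla$ multiplies $t^kx^a$ by $k+|a|$. Induction on the power of $t$ gives a unique formal solution of $\mathcal R[\Phi]=0$ with $\Phi(0,0)=0$. Its $t^0$ coefficient is $\sum_n\Phi_n$. Deleting the terms of weight at least $N$ changes $\mathcal R$ only in weights at least $N$. Taylor's theorem in $(h,x)$ then gives $\mathcal R[\Phi^{<N}]=O(\rho^N)$ on $B$.

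Let $\chi$ be a smooth cutoff supported in $B$ and equal to one near $0$. Set $\tilde p_t=\chi\varphi_te^{\Phi^{<N}}$. Then $\tilde p_t\to\delta_0$ weakly, and $r_t=(\partial_t-\mathcal L^*)\tilde p_t$ satisfies $\|r_t\|_{L^1}=O(t^{N/2-1})$.

We may assume that $f$ has compact support. Indeed, changing $f$ outside $B$ changes $\nu_t$ by at most the probability of leaving $B$ before time $t$, which is $O(e^{-c/t})$. For $\psi\in C_c^\infty$, the function $v(s,x)=\E_x\psi(X_{t-s})$ then solves the backward equation classically, and $|v|\le\|\psi\|_\infty$. Since $\frac{\dd}{\dd s}\int v\tilde p_s=\int vr_s$, we obtain
\[
\Big|\int\psi\,(\tilde p_t-p_t)\Big|\le\|\psi\|_\infty\int_0^t\|r_s\|_{L^1}\,\dd s\le C\|\psi\|_\infty h^N.
\]
Replacing $\chi$ by $\mathbf 1_{D_t}$ costs $O(h^N)$.
\end{proof}

\begin{lemma}\label{lem:map}
Let $N\ge3$, and let $v_0$ be a polynomial vector field with
\begin{equation}\label{v0}
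x^\top A^{-1}v_0=-\sum_{3\le n<N}\Phi_n.
\end{equation}
There is a polynomial map $T^*=x+\sum_{0\le k<N/2}t^{k+1}v_k(x)$ with the following property. If diffeomorphisms $T_t$ of $\R^d$ satisfy
\begin{equation}\label{match}
T_t-T^*=O(\rho^{N+1}),\qquad\nabla T_t-\nabla T^*=O(\rho^N)\qquad\text{on }D_t,
\end{equation}
then $\|(T_t^{-1})_\#\sigma_t-\nu_t\|_{\TV}=O(h^N)$.
\end{lemma}

\begin{proof}
The mean and covariance of $\sigma_t$ are analytic in $t$. They equal $tf(0)+O(t^2)$ and $tA+\frac{t^2}2(\nabla f(0)A+A\nabla f(0)^\top)+O(t^3)$. Thus $\sigma_t$ has PDF $\varphi_te^{\Psi(t,x)}$, where $\Psi$ is a polynomial of degree at most two in $x$ with coefficients smooth at $t=0$, and $\Psi(0,x)=\Phi_1+\Phi_2$. The pullback of this PDF by $x+tv$ is $\varphi_te^{\Lambda[v]}$, where
\[
\Lambda[v]=-x^\top A^{-1}v-\tfrac t2\,v^\top A^{-1}v+\Psi(t,x+tv)+\log\det(I+t\nabla v).
\]

Put $v=\sum_kt^kv_k$. By \eqref{v0}, the $t^0$ coefficient of $\Lambda[v]$ is that of $\Phi^{<N}$. For $k\ge1$, its $t^k$ coefficient is $-x^\top A^{-1}v_k$ plus a polynomial determined by $v_0,\dots,v_{k-1}$. Every polynomial without constant term has the form $x^\top A^{-1}v_k$. We can therefore choose the $v_k$ successively so that
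\[
\Lambda[v]=\Phi^{<N}+c(t)+O(h^N)\quad\text{on }B,
\]
where $c(t)$ does not depend on $x$.

Passing from $T^*$ to $T_t$ changes $v$ by $O(\rho^{N+1}/t)$, which is bounded on $D_t$. It changes $t\nabla v$ by $O(\rho^N)$. Hence it changes $\Lambda$ by $O(\rho^{N+2}/t)$. This quantity is bounded on $D_t$, and its integral against $\varphi_t$ is $O(h^N)$. Lemma~\ref{lem:expansion} gives
\begin{equation}\label{almost}
\|e^{-c(t)}\hat p_t\mathbf 1_{D_t}-p_t\|_{L^1}=O(h^N).
\end{equation}

On $D_t$ we have $T_t(x)-x=O(t)$. For small $t$ and $y\in\frac12D_t$, the map $x\mapsto y+x-T_t(x)$ sends $D_t$ into itself. Brouwer's theorem gives $T_t(D_t)\supset\frac12D_t$. Thus $\hat\nu_t(D_t)\ge\sigma_t(\frac12D_t)=1-O(h^N)$. Comparing masses in \eqref{almost} gives $e^{-c(t)}=1+O(h^N)$, and the claim follows.
\end{proof}

\subsection{Factorization into commutators}

Write $x=(u,w)\in\R^m\times\R^{d-m}$. Let $V_u$ be the span of the fields $w^b\partial_{u_i}$ and $u_iw^b\partial_{u_i}$. Let $V_w$ be the span of the fields $u^a\partial_{w_j}$ and $w_ju^a\partial_{w_j}$, and let $\mathcal Y$ be the set of these latter fields with $|a|\le N-1$. Then
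\[
|\mathcal Y|=2(d-m)\binom{N+m-1}{m}.
\]
We use the bracket $[X,Y]=(\nabla X)Y-(\nabla Y)X$. Products of maps are compositions, and $(F,G)=FGF^{-1}G^{-1}$.

\begin{lemma}\label{lem:bracket}
Every polynomial vector field of degree at most $N-2$ equals $\sum_{Y\in\mathcal Y}[X_Y,Y]$ for some $X_Y\in V_u$.
\end{lemma}

\begin{proof}
Let $M=u^aw^b$, and let $e_i,e_j$ denote unit multi-indices. We compute
\begin{align*}
[u_iw^b\partial_{u_i},\,w_ju^a\partial_{w_j}]&=M\big(b_ju_i\partial_{u_i}-a_iw_j\partial_{w_j}\big),\\
[u_iw^{b+e_j}\partial_{u_i},\,u^a\partial_{w_j}]&=M\big((b_j+1)u_i\partial_{u_i}-a_iw_j\partial_{w_j}\big),\\
[w^b\partial_{u_i},\,w_ju^{a+e_i}\partial_{w_j}]&=M\big(b_ju_i\partial_{u_i}-(a_i+1)w_j\partial_{w_j}\big).
\end{align*}
Differences of these give $Mu_i\partial_{u_i}$ and $Mw_j\partial_{w_j}$. The remaining monomial fields are $M\partial_{u_i}$ with $a_i=0$ and $M\partial_{w_j}$ with $b_j=0$. In these two cases, respectively,
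\[
[w^{b+e_j}\partial_{u_i},\,u^a\partial_{w_j}]=(b_j+1)M\partial_{u_i},\qquad
[w^b\partial_{u_i},\,u^{a+e_i}\partial_{w_j}]=-(a_i+1)M\partial_{w_j}.
\]
Since $|a|\le N-2$, all second arguments belong to $\mathcal Y$.
\end{proof}

The next lemma uses the same $|\mathcal Y|$ commutators for all powers of the gate. This keeps the depth of order $N^m$.

\begin{lemma}\label{lem:factor}
Let $F=x+\tau^2R(\tau,x)$, with $R$ smooth near $(0,0)$. There is a composition $P$ of $4|\mathcal Y|$ coupling layers with alternating masks that has the same Taylor polynomial of total degree $N$ in $(\tau,x)$ as $F$. The layers are defined for small $\tau$, are smooth in $(\tau,x)$, and equal the identity at $\tau=0$.
\end{lemma}

\begin{proof}
Let $k,l\ge1$. For formal maps $a=x+\tau^kX(x)+O(\tau^{k+1})$ and $b=x+\tau^lY(x)+O(\tau^{l+1})$, Taylor expansion gives $ab-ba=\tau^{k+l}[X,Y]+O(\tau^{k+l+1})$. Therefore
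\begin{equation}\label{comm}
(a,b)=x+\tau^{k+l}[X,Y]+O(\tau^{k+l+1}).
\end{equation}
Let $G_k$ be the group of formal maps $x+O(\tau^k)$, taken modulo terms of total degree greater than $N$. These are $N$-jets at the origin of diffeomorphisms of $(\tau,x)$-space that preserve $\tau$, so composition is well defined. By \eqref{comm}, $G_k$ is normal in $G_1$, and $G_k/G_{k+1}$ is central in $G_1/G_{k+1}$. Composition in $G_k/G_{k+1}$ adds the coefficients of $\tau^k$. The group $G_{N+1}$ is trivial.

We seek $P$ in the form
\[
P=\prod_{Y\in\mathcal Y}(a_Y,b_Y),\qquad a_Y=\Id+\tau X_Y,\qquad b_Y=\Id+\tau Y,
\]
where $X_Y$ is a polynomial in $\tau$ with coefficients in $V_u$. The choice $X_Y=0$ gives $FP^{-1}\in G_2$.

Suppose that $FP^{-1}\in G_k$ with $2\le k\le N$, and let $Z$ be its coefficient of $\tau^k$. Then $\deg Z\le N-2$, so $Z=\sum_Y[X'_Y,Y]$ by Lemma~\ref{lem:bracket}. Replace $X_Y$ by $X_Y+\tau^{k-2}X'_Y$. This replaces $a_Y$ by $a_Yc_Y$, where $c_Y=x+\tau^{k-1}X'_Y+O(\tau^k)$. Now use the group identity
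\[
(ac,b)=a\,(c,b)\,a^{-1}\,(a,b).
\]
By \eqref{comm} and centrality, the new $P$ equals the old one multiplied by $x+\tau^kZ$, modulo $G_{k+1}$. Thus $FP^{-1}\in G_{k+1}$. Induction gives $P=F$ in $G_1$.

Finally, multiply the polynomials in the conditioning variables by a fixed smooth cutoff equal to one near the origin. This preserves the jets and makes all scale factors positive for small $\tau$. Then $a_Y$, $b_Y$ and their inverses are coupling layers on $\R^d$.
\end{proof}

\subsection{From total variation to Taylor coefficients}

\begin{lemma}\label{lem:jets}
Let $n\ge3$, and suppose that a model in $\F^0_\infty$ satisfies $\mathcal E(t)=o(h^n)$ along a sequence $t\to0$. Along a subsequence, $S_t=\Sigma_t/t$ has a positive definite limit, $\mu_t=T_t(0)+o(h)$, and $\ell_t=\log(\hat p_t/\varphi_t)$ satisfies
\[
[\ell_t]_k\to\Phi_k,\qquad1\le k\le n.
\]
\end{lemma}

\begin{proof}
The function $\log\det\nabla T_t$ is the sum of the $s_i$ evaluated along the layers. Hence $T_t$, $\log\det\nabla T_t$ and each of their derivatives are bounded on $B$, uniformly in $t$. Along a subsequence, $\nabla T_t(0)$ tends to an invertible matrix $M$.

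By Lemma~\ref{lem:expansion}, $X_t/h$ converges in law to $\mathcal N(0,A)$. Thus $(T_t(X_t)-T_t(0))/h$ converges in law to $\mathcal N(0,MAM^\top)$. Its law is at total variation distance $\mathcal E(t)$ from $\mathcal N((\mu_t-T_t(0))/h,S_t)$. Weak convergence of Gaussians implies convergence of their parameters, which proves the first two claims.

We have
\begin{equation}\label{ell}
\ell_t=-\frac{(T_t-\mu_t)^\top S_t^{-1}(T_t-\mu_t)}{2t}+\frac{x^\top A^{-1}x}{2t}+\log\det\nabla T_t+\frac12\log\frac{\det A}{\det S_t}.
\end{equation}
So $\ell_t$ is bounded on $\{|x|\le h\}$, and each of its derivatives is $O(1/t)$ on $B$. Apply Lemma~\ref{lem:expansion} with $N=n+1$ and restrict to $\{|x|\le h\}$. Both exponents are bounded there, and therefore
\[
\int_{|z|\le1}\big|\ell_t(hz)-\Phi^{<n+1}(t,hz)\big|\,\dd z=o(h^n).
\]
Replacing $\ell_t$ by its Taylor polynomial of degree $n+2$ costs $O(h^{n+3}/t)=o(h^n)$. All norms on polynomials of degree at most $n+2$ are equivalent. Hence $h^k[\ell_t-\Phi^{<n+1}(t,\cdot)]_k=o(h^n)$. For $1\le k\le n$ we have $[\Phi^{<n+1}(t,\cdot)]_k\to\Phi_k$, which completes the proof.
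\end{proof}

\section{Proofs of the propositions in Section~\ref{sec:barrier}}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{app:barrier}

We may assume $\varepsilon\le1/10$, since otherwise the right side of \eqref{barrier} is negative for large $C$. Put $\delta=\varepsilon h^\alpha$. No constant below depends on the layers, their number or the base.

\emph{Step 1: the composition.} Write $T_{[l]}=\Id+W_l$ and $\varepsilon_l=\|W_l\|_{1+\alpha}$ for $1\le l\le L$. Let $c_0=tf(0)$ and $c_l=T_{[l]}(c_{l-1})$. Set $\Gamma_l=\nabla W_l(c_{l-1})$ if $\alpha>0$, and $\Gamma_l=0$ if $\alpha=0$. Define
\[
R_l(\xi)=W_l(c_{l-1}+\xi)-W_l(c_{l-1})-\Gamma_l\xi.
\]
Then $R_l(0)=0$, and the $i$th component of $R_l$ is affine in $\xi_i$ when the other coordinates are fixed. If $c_{l-1}+\xi$ and $c_{l-1}+\xi'$ lie in $B$, then
\[
|R_l(\xi)-R_l(\xi')|\le\varepsilon_l\max(|\xi|,|\xi'|)^\alpha|\xi-\xi'|.
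\]

Let $|c_0|,|\xi|\le1/4$, and let $c_l+\xi_l$ be the image of $c_0+\xi$ after $l$ layers. The points $c_l$, $c_l+\xi$ and $c_l+\xi_l$ all lie in $B$. The Lipschitz bounds give $|\xi_l|\le e^\varepsilon|\xi|$ and $|\xi_l-\xi|\le\varepsilon e^\varepsilon|\xi|$. The matrices $M_l=(I+\Gamma_l)\cdots(I+\Gamma_1)$ satisfy $M_l^{-1}=I+O(\varepsilon)$. From $\xi_l=(I+\Gamma_l)\xi_{l-1}+R_l(\xi_{l-1})$ we obtain
\begin{equation}\label{compose}
M_L^{-1}\xi_L=\xi+\sum_lM_l^{-1}R_l(\xi_{l-1})=\xi+\sum_lR_l(\xi)+O(\varepsilon^2|\xi|^{1+\alpha}).
\end{equation}

Define
\[
Z_t=h^{-1}A^{-1/2}(X_t-c_0),\qquad G(z)=h^{-1}A^{-1/2}M_L^{-1}\big(T(c_0+hA^{1/2}z)-c_L\big).
\]
On the cube $K=[-h^{-1/4},h^{-1/4}]^d$, equation \eqref{compose} becomes
\begin{equation}\label{G}
G(z)=z+r(z)+O\big(\varepsilon\delta(1+|z|^2)\big),\qquad|r(z)|\le C\delta(1+|z|^2).
\end{equation}
Since $A$ is diagonal, $r_i$ is affine in $z_i$.

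Let $\pi$ be the law of $G(Z_t)$. It is the image of $\nu_t$ under $T$ followed by an invertible affine map. The image $\pi'$ of $\hat\nu$ under the same bijection is Gaussian. Total variation and relative entropy are invariant under this bijection. Put $\Delta=\|\pi-\pi'\|_{\TV}=\|\hat\nu-\nu_t\|_{\TV}$.

\emph{Step 2: a test function under $\pi$.} Let $\varphi$ be the standard Gaussian PDF on $\R^d$. Apply Lemma~\ref{lem:expansion} with $N=4$ and substitute $x=c_0+hA^{1/2}z$. The term $\Phi_1$ completes the square in $\varphi_t$. Up to $O(h^4)$ in $L^1$, the PDF of $Z_t$ is therefore
\begin{equation}\label{edgeworth}
\varphi(z)\big(1+h^2Q_2(z)+h^3Q_3(z)\big)\mathbf 1_K(z).
\end{equation}
Here $\deg Q_2\le2$, and $Q_3(z)-\Phi_3(A^{1/2}z)$ is linear. By \eqref{Phin}, the coefficient of $z_i^3$ in $Q_3$ is $\kappa_i/6$.

Let $\zeta$ be a standard normal variable. Fix $\phi\in C_c^\infty(\R)$ with
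\begin{equation}\label{test}
\E\phi(\zeta)=\E[\zeta\phi(\zeta)]=\E[\zeta^2\phi(\zeta)]=0,\qquad\E[\zeta^3\phi(\zeta)]=6.
\end{equation}
Gaussian integration by parts gives $\E\phi'(\zeta)=\E[\zeta\phi'(\zeta)]=0$. By \eqref{G} and $\delta\le\varepsilon$,
\[
\phi(G_i(z))=\phi(z_i)+\phi'(z_i)r_i(z)+O\big(\varepsilon\delta(1+|z|^4)\big)\quad\text{on }K.
\]
Integrate this against \eqref{edgeworth}. The first term gives $h^3\kappa_i+O(h^4)$. For the second, $\int_K\phi'(z_i)r_i(z)\varphi(z)\,\dd z=0$ for small $t$, because $r_i$ is affine in $z_i$. Its contribution is thus $O(\delta h^2)=O(\delta^2+h^4)$. Hence
\begin{equation}\label{underpi}
\int\phi(z_i)\,\dd\pi=h^3\kappa_i+O(\varepsilon\delta+h^4).
\end{equation}

\emph{Step 3: the test function under $\pi'$.} Let $\mathcal N(b,\varsigma^2)$ be the $i$th marginal of $\pi'$, and put $\theta=\Delta+\delta+h^2$. By \eqref{G} and \eqref{edgeworth},
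\[
\big|e^{\mathrm i\omega b-\omega^2\varsigma^2/2}-e^{-\omega^2/2}\big|\le C\theta\qquad\text{for all }|\omega|\le1.
\]
Suppose that $\theta$ is below a small constant. Comparing moduli at $\omega=1$ gives $|\varsigma-1|\le C\theta$. Then $|e^{\mathrm i\omega b}-1|\le C\theta$ for all $|\omega|\le1$, which gives $|b|\le C\theta$. The smooth function $(b,\varsigma)\mapsto\E\phi(b+\varsigma\zeta)$ vanishes at $(0,1)$ together with its gradient. Thus $|\int\phi(z_i)\,\dd\pi'|\le C\theta^2$. For larger $\theta$, this bound holds because $\phi$ is bounded. Together with \eqref{underpi}, it gives
\begin{equation}\label{gap}
\int\phi(z_i)\,\dd(\pi-\pi')=h^3\kappa_i+O(\Delta^2+\varepsilon^2h^\alpha+h^4).
\end{equation}
The left side has modulus at most $2\|\phi\|_\infty\Delta$, and $\Delta^2\le\Delta$. This proves \eqref{barrier}.

\emph{Step 4: relative entropy.} Now $\varepsilon^2h^\alpha=o(h^3)$. It suffices to consider a sequence $t\to0$ along which one of the two entropies is $O(h^6)$. Pinsker's inequality gives $\Delta^2=O(h^6)$. Let $\psi(z)=\sum_i\kappa_i\phi(z_i)$. By \eqref{gap},
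\[
\int\psi\,\dd(\pi-\pi')=h^3|\kappa|^2+o(h^3).
\]
Both $\pi$ and $\pi'$ converge weakly to $\mathcal N(0,I)$. Thus the variance of $\psi$ under either tends to $|\kappa|^2\E\phi(\zeta)^2$. The Donsker-Varadhan inequality gives, for probability measures $P,Q$,
\[
H(P\mid Q)\ge\lambda\int\psi\,\dd P-\log\int e^{\lambda\psi}\,\dd Q=\lambda\int\psi\,\dd(P-Q)-\frac{\lambda^2}2\operatorname{Var}_Q\psi+O(|\lambda|^3).
\]
Take $\lambda=\pm h^3/\E\phi(\zeta)^2$, with the sign determined by the direction of the entropy. The entropy is then at least $h^6|\kappa|^2/(2\E\phi(\zeta)^2)+o(h^6)$.

The polynomial $\zeta^3-3\zeta$ satisfies \eqref{test} and has second moment $6$. The space $C_c^\infty$ is dense in Gaussian $L^2$, and \eqref{test} consists of finitely many continuous linear constraints. Hence $\phi$ can be chosen with $\E\phi(\zeta)^2$ arbitrarily close to $6$. This proves \eqref{KLbarrier}.\qed

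\subsection{Proof of Proposition~\ref{prop:threshold}}\label{app:threshold}

Apply Lemma~\ref{lem:map} with $N=4$ and $v_0$ homogeneous of degree two. In \eqref{match}, we may replace $T^*$ by $x+tv_0+t^2v_1(0)$.

A quadratic monomial field in the direction $\partial_{u_i}$ lies in $V_u$ unless it is $u^a\partial_{u_i}$ with $|a|=2$, or $u_kw_j\partial_{u_i}$ with $k\ne i$. For these,
\[
[w_j\partial_{u_i},\,u^a\partial_{w_j}]-u^a\partial_{u_i}\in V_w,\qquad[w_j^2\partial_{u_i},\,u_k\partial_{w_j}]=2u_kw_j\partial_{u_i}.
\]
The same holds with $u$ and $w$ exchanged. By antisymmetry of the bracket, we can write
\[
v_0=v'+v''+\sum_r[X_r,Y_r],\qquad v'\in V_u,\quad v''\in V_w.
\]
Each $X_r$ is linear and each $Y_r$ is homogeneous quadratic. Each of them shifts one block of coordinates by a function of the other block.

Let $\lambda_1=t^{(3-\alpha)/4}$ and $\lambda_2=t^{(1+\alpha)/4}$, so that $\lambda_1\lambda_2=t$ and $\lambda_1\le h$. The layers $a_r=\Id+\lambda_1X_r$ and $b_r=\Id+\lambda_2Y_r$ have inverses $\Id-\lambda_1X_r$ and $\Id-\lambda_2Y_r$. Their commutator is a polynomial in $(\lambda_1,\lambda_2,x)$ that equals $x$ when either parameter vanishes. Its coefficient of $\lambda_2^k$ is homogeneous of degree $k+1$ in $x$. Hence
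\[
(a_r,b_r)=x+t[X_r,Y_r]+O(t\lambda_1|x|^2+t|x|^3).
\]
The remainder is $O(\rho^5)$, and its gradient is $O(\rho^4)$. Compose these commutators with $\Id+tv'$ and $\Id+tv''$, cut off as in Lemma~\ref{lem:factor}, and with two layers that translate by $t^2v_1(0)$. The result satisfies \eqref{match}.

Now multiply each $Y_r$ by a rescaled smooth cutoff in its conditioning variables, equal to one up to radius $\varrho=2h^{1-\eta}$ and zero beyond $2\varrho$. Along the orbit of a point of $D_t$, each layer causes a displacement $o(\varrho)$. For small $t$, the composition is therefore unchanged on $D_t$, and Lemma~\ref{lem:map} gives $\mathcal E(t)=O(t^2)$. By scaling,
\[
\|b_r^{\pm1}-\Id\|_{1+\alpha}=O(\lambda_2\varrho^{1-\alpha})=O\big(t^{(3-\alpha)/4-\eta(1-\alpha)/2}\big).
\]
This is $O(t^\gamma)$ for small $\eta$. All other layers are within $O(\lambda_1)$ of the identity.\qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

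(i) Put $n=n_*$ and suppose that the lower limit is zero. We work along the subsequence of Lemma~\ref{lem:jets}. Let $\varepsilon=t^\gamma$, so that $t\le\varepsilon$, $\varepsilon^2=o(t)$ and $\varepsilon h=o(t)$. Estimates of functions below hold in $C^k(B)$ for each $k$.

With $W_l=T_{[l]}-\Id$, we have $T_t=x+\sum_lW_l+O(\varepsilon^2)$. Every homogeneous Taylor term of $W_l$ belongs to $V$. Write
\[
T_t(x)-\mu_t=b+Mx+R(x),\qquad R(0)=0,\quad\nabla R(0)=0.
\]
Then $b=o(h)$, $M=I+O(\varepsilon)$ and $R=O(\varepsilon)$. Moreover $[R]_{n-1}=v_t+O(\varepsilon^2)$, where $v_t\in V$ is homogeneous of degree $n-1$.

In \eqref{ell}, the terms $b^\top S_t^{-1}R/t$, $R^\top S_t^{-1}R/t$ and $\log\det\nabla T_t$ are $o(1)$. Therefore
\[
[\ell_t]_2=-\frac1{2t}\,x^\top(M^\top S_t^{-1}M-A^{-1})x+o(1),\qquad
[\ell_t]_n=-\frac1t\,x^\top M^\top S_t^{-1}[R]_{n-1}+o(1).
\]
By Lemma~\ref{lem:jets}, the first expression is bounded. Thus $M^\top S_t^{-1}M=A^{-1}+O(t)$, and so $M^\top S_t^{-1}=A^{-1}+O(\varepsilon)$. The second expression becomes
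\[
[\ell_t]_n=-x^\top A^{-1}(v_t/t)+o(1).
\]
Since $[\ell_t]_n\to\Phi_n$ and $\mathcal U_n$ is a finite-dimensional subspace, $\Phi_n\in\mathcal U_n$. This contradicts the definition of $n_*$.

(ii) Since $N\le n_*$, equation \eqref{v0} has a solution $v_0\in V$. Let $T^*$ be given by Lemma~\ref{lem:map}. Write $v_0=\sum_jv^{(j)}$, with each $v^{(j)}$ belonging to a single mask. Let $E$ be the composition of the layers $\Id+tv^{(j)}$, cut off as in Lemma~\ref{lem:factor}. Then $F=T^*\circ E^{-1}$ is smooth and has the form $x+t^2R(t,x)$.

Apply Lemma~\ref{lem:factor} with $\tau=t$, and set $T_t=P\circ E$. This defines a model in $\F^1_\infty$. The maps $T_t$ and $T^*$ have the same $N$-jet in $(t,x)$. Since $t+|x|\le\rho$, condition \eqref{match} holds, and Lemma~\ref{lem:map} gives the result.\qed

\section{Proofs of the propositions in Section~\ref{sec:depth}}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

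The field $v_0=-\sum_{3\le n<N}[f]_{n-1}/n$ solves \eqref{v0}. With $\tau=h$, the map $T^*$ of Lemma~\ref{lem:map} has the form $x+\tau^2R(\tau,x)$. Lemma~\ref{lem:factor} gives a composition $T_t$ of $4|\mathcal Y|$ layers with the same $N$-jet in $(h,x)$. Taylor's theorem gives \eqref{match}, so $\mathcal E(t)=O(h^N)$. The layers are smooth in $(h,x)$ and equal the identity at $h=0$. Hence the model belongs to $\F^{1/2}_\infty$.

The choices in Lemmas~\ref{lem:map} and~\ref{lem:bracket} solve linear equations whose operators do not depend on $x_0$. Fix linear right inverses for them. The coefficients of the fields $X_Y$ are then polynomials in finitely many derivatives of $f$ at $x_0$, so the layers are smooth in $x_0$. For fixed $A$ and $N$, all constants in Lemmas~\ref{lem:expansion} and~\ref{lem:map} depend only on bounds for finitely many derivatives of $f$ on $B$. This gives uniformity on compact sets.\qed

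\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

After adding identity layers, we may assume that the depth is $L$. Fix the sequence of masks and a time $t$. Let $c_l$ be the image of $0$ after $l$ layers. The centered layer $\xi\mapsto T_{[l]}(c_{l-1}+\xi)-c_l$ has updated components
\[
\lambda_i\,\xi_i\,e^{\tilde s_i(\xi_J)}+\tilde q_i(\xi_J),\qquad\tilde s_i(0)=\tilde q_i(0)=0.
\]
Take as parameters the $\lambda_i$ and the Taylor coefficients of $\tilde s_i,\tilde q_i$ of orders $1,\dots,n$. Since $|J|\le d-m$, there are at most $2d\binom{n+d-m}{d-m}$ parameters per layer. The centered layers fix the origin, so the $n$-jets of their compositions are polynomials in these parameters.

Up to an additive constant, $\log\hat p_t(x)$ is the sum of $Q(T_t(x)-T_t(0))$ and the $\tilde s_i$ evaluated along the layers. Here $Q$ is a polynomial of degree two without constant term, which adds $\binom{d+2}2-1$ parameters. The coefficients of
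\[
([\ell_t]_3,\dots,[\ell_t]_n)=([\log\hat p_t]_3,\dots,[\log\hat p_t]_n)
\]
are therefore polynomials in the parameters. These polynomials depend only on $d$, $n$ and the masks, and in particular not on $t$.

There are $\binom{n+d}d-\binom{d+2}2$ of these polynomials. By \eqref{count}, this exceeds the number of parameters. They are thus algebraically dependent, so some nonzero polynomial vanishes on all their values. Let $\Pi$ be the product of such relations over the finitely many sequences of masks. Then $\Pi([\ell_t]_3,\dots,[\ell_t]_n)=0$ for every model and every $t$. If $\liminf t^{-n/2}\mathcal E(t)=0$, Lemma~\ref{lem:jets} and continuity give $\Pi(\Phi_3,\dots,\Phi_n)=0$.\qed

\subsection{Proof of Proposition~\ref{prop:explicit}}\label{app:explicit}

For a smooth function $F(u,w)$, let $\mathsf K(F)$ be the matrix of its Taylor coefficients of $u^aw^b$ with $2\le|a|,|b|\le k$. The rows are indexed by $a$ and the columns by $b$. A product of a function of $u$ and a function of $w$ gives a matrix of rank at most one. The entries of $\mathsf K(U)$ equal $1/a!$ when $b=(a,0)$ and vanish otherwise. Hence
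\[
\operatorname{rank}\mathsf K(U)=\binom{k+m}m-m-1.
\]
Lemma~\ref{lem:jets} with $n=2k$ gives $\mathsf K(\log\hat p_t)\to\mathsf K(U)$ along a subsequence, on which $\mu_t=O(h)$ and $S_t^{-1}$ is bounded.

Let $W_l=T_{[l]}-\Id=O(h)$. In $C^{2k}(B)$,
\[
T_t=x+X+Y+O(h^3),\qquad X=\sum_lW_l,\qquad Y=\sum_l(\nabla W_l)\sum_{l'<l}W_{l'}.
\]
By \eqref{ell}, up to an additive constant,
\[
\log\hat p_t=-\frac1{2t}(x+X-\mu_t)^\top S_t^{-1}(x+X-\mu_t)-\frac1t\,x^\top S_t^{-1}Y+O(h).
\]
The $u_i$-component of any sum of the $W_l$ has the form $u_iF_1(w)+F_2(w)$, and similarly for the $w_j$-component. Thus each entry of $x+X-\mu_t$, $S_t^{-1}x$, $\nabla W_l$ and $\sum_{l'<l}W_{l'}$ is a sum of at most two products. The first term above is a sum of at most $4d^2$ products, and the second of at most $8d^2L$. So $\mathsf K(U)$ is a limit of matrices of rank at most $4d^2(2L+1)$. Such matrices form a closed set, which proves the claim.\qed

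\section{Details of the Bene\v{s} example}\label{app:benes}

All three laws in \eqref{benes} are products over the coordinates, so it suffices to treat one coordinate. Put $y=x-x_0$, $a=\tanh x_0$ and $b=1-a^2$. Then $\kappa=-2ab$, and
\[
p_t=(2\pi t)^{-1/2}\exp\Big(-\frac{y^2}{2t}-\frac t2\Big)\frac{\cosh(x_0+y)}{\cosh x_0}.
\]
Under $\sigma_t$, the variable $y$ has mean $a(e^{bt}-1)/b$ and variance $(e^{2bt}-1)/(2b)$. The logarithm of the PDF of $\sigma_t$ is therefore
\[
-\tfrac12\log(2\pi t)-\frac{y^2}{2t}-\frac t2+ay+\frac{by^2}2+\frac{\kappa ty}4+O(ty^2+t^2),
\]
uniformly in $y\in\R$. All derivatives of $\log\cosh$ of positive order are bounded. With $y=hz$, the function $\ell=\log(\dd\nu_t/\dd\sigma_t)$ thus satisfies, for all $z\in\R$,
\[
\ell=h^3\kappa\Big(\frac{z^3}6-\frac z4\Big)+O\big(h^4(1+z^4)\big),\qquad|\ell|\le Ch^2(1+z^2).
\]
Since $H(\sigma_t\mid\nu_t)=\int(e^\ell-1-\ell)\,\dd\sigma_t$, dominated convergence gives
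\[
t^{-3}H(\sigma_t\mid\nu_t)\to\frac{\kappa^2}2\,\E\Big(\frac{\zeta^3}6-\frac\zeta4\Big)^2=\frac{11}{96}\kappa^2.
\]
Translating $\sigma_t$ by $\kappa t^2/4$ replaces $z/4$ by $z/2$, and the limit becomes $\kappa^2/12$. This proves \eqref{benes}.

\end{document}
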